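# A Short Proof That Weighted Bayes Factors Reject Underfitted Mixtures Under a Separation Condition

Claude

*Autonomous unpublished manuscript*

We revisit the model selection theorem of Ishwaran, James and Sun (2001), which asserts that the weighted Bayes factor for the true number $d$ of mixture components against any smaller number grows exponentially. A counting inequality, valid for every data set, reduces this to the ordinary Bayes factor for $d$ against $d-1$ components. The rest needs only the law of large numbers and a binomial tail bound. We assume that the prior is information dense and that the true distribution is separated from mixtures with fewer components. The original proof also uses separation, inferring it from identification. We show by example that identification does not suffice, so the theorem as printed is false. We verify separation for identified closed families and for one-parameter exponential families whose sufficient statistic has infinite support. Under information denseness, our proof also gives a necessary and sufficient condition for exponential growth.

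KEY WORDS: Dirichlet prior; Empty components; Identification; Marginal density; Weighted Bayes factor.

## 1. INTRODUCTION

Let $f(x|y)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure $\lambda$, where $x\in\mathcal X\subseteq\Re$ and $y\in\mathcal Y\subseteq\Re$. For a mixing distribution $Q$ put
$$f_Q(x)=\int_{\mathcal Y} f(x|y)\,dQ(y),$$
and write $P_y$ and $P_Q$ for the laws with densities $f(\cdot|y)$ and $f_Q$. The data $\mathbf X=(X_1,\ldots,X_n)$ are iid from $P_0=P_{Q_0}$, with density $f_0$, where $Q_0$ has exactly $d$ atoms and $d$ is at most a known integer $N$. Our question is how quickly the posterior rules out fewer than $d$ components, so we take $d\ge2$. The set of mixing distributions with at most $j$ atoms is denoted by $\mathcal Q(j)$, and $f_Q^n=\prod_{i=1}^nf_Q(X_i)$.

### 1.1 The Weighted Bayes Factor

Fix $\alpha>0$ and a non-atomic distribution $H$ on $\mathcal Y$, and set $a=\alpha/N$. For $j\le N$, let $\mathcal P_j$ be the law of
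$$Q=\sum_{l=1}^jW_l\,\delta_{Z_l},\qquad \mathbf W\sim\text{Dirichlet}_j(a,\ldots,a),$$
where the $Z_l$ are iid $H$ and independent of $\mathbf W$. Given $(\mathbf W,\mathbf Z)$, draw iid labels $K_1,\ldots,K_n$ with probabilities $\mathbf W$. The marginal density $m_j=\int f_Q^n\,\mathcal P_j(dQ)$ splits according to the number of labels used:
$$m_j=\sum_{k=1}^jm_{k,j},\qquad m_{k,j}=E\Big[I\big\{\#\{K_1,\ldots,K_n\}=k\big\}\prod_{i=1}^nf(X_i|Z_{K_i})\Big],$$
with $\mathbf X$ held fixed in the expectation.

Ishwaran, James and Sun (2001), henceforth IJS, select a model using the weighted Bayes factor $\Delta(k,k')=m_{k,N}/m_{k',N}$. (A positive number divided by zero is read as $+\infty$.) Their Theorem 1, on which the method rests, asserts that for some $\epsilon>0$,
$$\Delta(d,k)\ge e^{n\epsilon}\quad\text{eventually, for } k=1,\ldots,d-1. \tag{1}$$
Throughout, *eventually* means for all large $n$, almost surely under $P_0^\infty$. The hypotheses of IJS are information denseness and $\mathcal F$-identification, both recalled in Section 2.2.

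Our proof is based on the deterministic inequality
$$\Delta(d,k)\ \ge\ \frac{m_d}{d\,m_{d-1}}-1,\qquad k<d. \tag{2}$$
The idea is that a labeling which leaves one of $d$ components empty is already a labeling for the model with $d-1$ components. Once $m_{d-1}$ is shown to be small, empty components need no further attention.

One correction to the statement is unavoidable. The printed hypotheses do not imply (1), as Section 3 shows. We prove (1) under information denseness and a separation condition, which follows from the one that IJS use inside their proof. No valid case of their theorem is lost, because the argument uses separation only to construct a test, and we show that such a test exists whenever (1) is true.

### 1.2 Earlier Work

IJS approximate a normalized version of $m_{d,N}$ by $m_d$ in $\mathcal L_1$. They treat the leading term with a testing lemma of Barron (1989) and a comparison of Hellinger and total variation distances. The remainder requires a second Borel–Cantelli argument and a truncation. Inequality (2) removes the approximation and its remainder, and we need neither the testing lemma nor the Hellinger distance.

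The ingredients we keep have known sources. The identity behind (2) appears in Nobile (2004, Proposition 3.1), and (2) is in essence a first-order truncation of the inclusion–exclusion formula in his Proposition 3.3. Bounding one marginal by a test and the other by Fatou's lemma is the method of Schwartz (1965) and Barron (1988), which IJS also follow. The idea that tests are necessary for exponential convergence is also due to Barron (1988). We prove what we need of these below.

Several later papers treat related questions. Chambaz and Rousseau (2008) place a prior on the order and bound the underestimation probability exponentially, using compactness, moment conditions and nets of upper envelopes. Cai, Campbell and Broderick (2021) combine Schwartz's theorem with a weak compactness argument for misspecified mixtures. Our Proposition 1(i) is a variant of that argument. Both papers count the components of the model, whereas $\Delta$ counts occupied components.

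The closest recent result is Theorem 2 of Hayashida and Sugasawa (2026), which excludes too few occupied components at an exponential rate for a class of repulsive priors. It assumes Kullback–Leibler support, Hellinger separation, and sieves with entropy bounds. They describe their proof, given in a supplement that we have not examined, as controlling allocations to underfitted submixtures. This is in the spirit of (2). Our argument uses no sieves or entropy bounds.

### 1.3 Outline of Paper

Section 2 proves (2), discusses separation and states the theorem. Section 3 gives the counterexample. The remaining proofs are in the Appendix. The complete proof of (1) consists of Lemma 1 and the first two steps of the proof of Theorem 1. We do not treat the case $k>d$, or the separate theorem of IJS on rates for estimating $Q_0$.

## 2. MODEL SELECTION BY COUNTING EMPTY COMPONENTS

### 2.1 Reduction to One Bayes Factor

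Write $a^{(n)}=a(a+1)\cdots(a+n-1)$, with $a^{(0)}=1$. By the Dirichlet moment formula, a labeling that uses label $l$ exactly $n_l$ times has probability $\prod_l a^{(n_l)}/(ja)^{(n)}$ in the $j$-component model. There are $\binom jk$ choices for a set of $k$ occupied labels, and each contributes equally to $m_{k,j}$. Hence
$$m_{k,j}=\binom jk\frac{T_k}{(ja)^{(n)}},\qquad T_k=\sum_{\mathbf K}\prod_{l=1}^k\Big[a^{(n_l)}\int\prod_{i:K_i=l}f(X_i|y)\,H(dy)\Big], \tag{3}$$
where the sum is over maps $\mathbf K$ from $\{1,\ldots,n\}$ onto $\{1,\ldots,k\}$. All we use is that $T_k$ is nonnegative and does not depend on $j$. The following lemma is (2), written so as to allow for zero denominators.

**Lemma 1.** *Let $\tau\ge0$. If $m_d>d(1+\tau)\,m_{d-1}$, then $m_{d,N}>\tau\,m_{k,N}$ for every $k<d$.*

*Proof.* Put $U=\sum_{k<d}\binom dkT_k$. By (3), and because $\binom dk\le d\binom{d-1}k$ for $k<d$,
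$$T_d+U=(da)^{(n)}m_d,\qquad U\le d\,((d-1)a)^{(n)}m_{d-1}\le d\,(da)^{(n)}m_{d-1}.$$
The hypothesis therefore gives $T_d>\tau U\ge\tau\binom dkT_k$. Multiply by $\binom Nd/(Na)^{(n)}$ and use $\binom Nd\binom dk\ge\binom Nk$. □

REMARK 1. Lemma 1 also bypasses an incorrect step. The proof of the approximation lemma in IJS bounds the prior probability that one of $k$ components is empty by $k(1-1/k)^n$. That bound is valid for fixed equal weights, but not for Dirichlet weights. For $k=2$ the probability is $2a^{(n)}/(2a)^{(n)}$, which is of order $n^{-a}$ and equals $2/(n+1)$ when $a=1$.

### 2.2 Identification and Separation

The prior $\mathcal P_j$ is *information dense* at $Q_0$ if $\mathcal P_j\{Q:D(P_0\|P_Q)<\eta\}>0$ for all $\eta>0$, where $D$ is the Kullback–Leibler divergence. The model is *identified* over $\mathcal Q(d)$ if $P_Q$ determines $Q$ within $\mathcal Q(d)$. It is *$\mathcal F$-identified* if $Q$ is already determined by the probabilities that $P_Q$ gives to the cells of some fixed countable measurable partition $\mathcal F$ of $\mathcal X$. We work with the following condition.

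**Separation.** There are finitely many measurable sets $A_1,\ldots,A_M$ and a $\delta>0$ such that
$$\max_{l\le M}|P_Q(A_l)-P_0(A_l)|\ge2\delta\qquad\text{for all }Q\in\mathcal Q(d-1).$$

IJS use $\mathcal F$-identification only to claim that
$$\gamma=\inf_{Q\in\mathcal Q(d-1)}\sum_{A\in\mathcal F}|P_Q(A)-P_0(A)|>0. \tag{4}$$
Their derivation tacitly assumes that a minimizing sequence has a limit in $\mathcal Q(d-1)$ at which the sum is continuous.

Property (4) implies separation. To see this, choose cells $A_1,\ldots,A_M$ carrying all but at most $\gamma/4$ of the mass of $P_0$. For $Q\in\mathcal Q(d-1)$ we have $\sum_{A\in\mathcal F}(P_0(A)-P_Q(A))^+\ge\gamma/2$, so one of the chosen cells contributes at least $\gamma/(4M)$.

Separation can also be verified directly, without compactness of $\mathcal Y$.

PROPOSITION 1. *Separation holds in each of the following cases.*

*(i) The model is identified over $\mathcal Q(d)$ and is closed, in the sense that any probability law which has a $\lambda$-density and is a weak limit of laws $P_y$ is itself some $P_y$.*

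*(ii) $f(x|y)=\exp(ys(x)+t(x)+b(y))$, and the law of $s(X_1)$ has infinite support.*

Case (ii) covers Poisson, normal location, normal scale and gamma scale mixtures, after passing to the natural parameter. Case (i) covers every identified model in which $\mathcal Y$ is compact and $y\mapsto P_y$ is weakly continuous, such as identified binomial mixtures over $[0,1]$.

### 2.3 Asymptotic Behavior of $\Delta(d,k)$

**Theorem 1.** *Suppose that $\mathcal P_d$ is information dense at $Q_0$.*

*(a) If separation holds, then (1) holds with $\epsilon=\delta^2/2$.*

*(b) More generally, (1) holds for some $\epsilon>0$ if and only if there are a constant $c>0$ and measurable sets $G_n\subseteq\mathcal X^n$ such that*
$$\mathbf X\in G_n\ \text{ eventually},\qquad \int_{G_n}m_{d-1}\,d\lambda^n\le e^{-cn}\ \text{ for all large }n. \tag{5}$$

In particular, the theorem of IJS is correct as printed for all closed models, for the exponential families of Proposition 1(ii), and for every model satisfying their claim (4). The proof is in the Appendix.

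## 3. A COUNTEREXAMPLE TO THE PRINTED STATEMENT

Identification prevents a smaller mixture from equaling $P_0$, but it does not prevent smaller mixtures from approaching $P_0$. Let $\mathcal X=\{0,1,2,\ldots\}$ and $\mathcal Y=(0,\infty)$, let $H$ be the standard exponential distribution, and let $p_y$ be the Poisson density with mean $y$. Define
$$f(x|y)=\theta(y)\,p_y(x)+(1-\theta(y))\,\frac{p_1(x)+p_2(x)}2,\qquad \theta(y)=\frac1{1+(y-1)^2(y-2)^2}.$$
Take $Q_0=(\delta_1+\delta_2)/2$, so that $d=2$ and $f_0=(p_1+p_2)/2$.

PROPOSITION 2. *For every $N\ge2$ and $\alpha>0$, this model is $\mathcal F$-identified over $\mathcal Q(N)$ and $\mathcal P_2$ is information dense at $Q_0$. Nevertheless $\limsup_n n^{-1}\log\Delta(2,1)\le0$ almost surely, so (1) fails.*

## APPENDIX: PROOFS

**Proof of Theorem 1.** Write $R_j=m_j/f_0^n$. This is defined almost surely and has mean at most one under $P_0^n$.

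*Step 1: separation implies (5) with $c=2\delta^2$.* Let $G_n$ be the set of samples in which the relative frequency of each $A_l$ is within $\delta$ of $P_0(A_l)$. By the strong law, $\mathbf X\in G_n$ eventually.

Hoeffding's (1963) inequality states that for a binomial$(n,p)$ variable $B$, each of the events $B/n\ge p+\delta$ and $B/n\le p-\delta$ has probability at most $e^{-2n\delta^2}$. Given $Q\in\mathcal Q(d-1)$, choose $l$ with $|P_Q(A_l)-P_0(A_l)|\ge2\delta$. Then $G_n$ is contained in one of these two events, with $B$ the number of observations in $A_l$ and $p=P_Q(A_l)$. Thus $P_Q^n(G_n)\le e^{-2n\delta^2}$, and integrating with respect to $\mathcal P_{d-1}$ gives (5).

*Step 2: (5) implies (1) with $\epsilon=c/4$.* The mean of $I\{\mathbf X\in G_n\}R_{d-1}$ is at most $\int_{G_n}m_{d-1}\,d\lambda^n$. The series $\sum_ne^{cn/2}I\{\mathbf X\in G_n\}R_{d-1}$ therefore has finite mean, so its terms tend to zero almost surely. Since $\mathbf X\in G_n$ eventually,
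$$e^{cn/2}R_{d-1}\to0\qquad\text{almost surely.} \tag{6}$$

Now fix $\eta>0$. For each $Q$ with $D(P_0\|P_Q)<\eta$, the strong law gives $e^{n\eta}f_Q^n/f_0^n\to\infty$ almost surely. By Fubini's theorem and information denseness, for almost every data sequence this divergence holds on a set of $Q$ of positive $\mathcal P_d$-measure. Fatou's lemma then gives
$$e^{n\eta}R_d\to\infty\qquad\text{almost surely.} \tag{7}$$

Take $\eta=c/4$. By (6) and (7), eventually $m_d>2d\,e^{cn/4}m_{d-1}$, and Lemma 1 with $\tau=e^{cn/4}$ gives (1). This proves (a) and the sufficiency in (b).

*Step 3: (1) implies (5).* Let $G_n$ be the set on which $m_{k,N}\le e^{-n\epsilon}m_{d,N}$ for all $k<d$. Then $\mathbf X\in G_n$ eventually. By (3), on $G_n$,
$$m_{d-1}\le\frac{(Na)^{(n)}}{((d-1)a)^{(n)}}\sum_{k<d}m_{k,N}\le Cn^{\alpha}e^{-n\epsilon}m_{d,N}$$
for a constant $C$, because $u^{(n)}/v^{(n)}$ is of order $n^{u-v}$ for fixed $u,v>0$. Since $m_{d,N}$ has integral at most one, (5) holds with $c=\epsilon/2$. □

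**Proof of Proposition 1.** Suppose that separation fails.

(i) For each $r$ there is a $Q_r\in\mathcal Q(d-1)$ such that the distribution functions of $P_{Q_r}$ and $P_0$ differ by less than $1/r$ at the first $r$ rationals of a fixed enumeration. Hence $P_{Q_r}\to P_0$ weakly. Write $Q_r=\sum_{l<d}w_{l,r}\delta_{y_{l,r}}$, allowing zero weights. By Helly's selection theorem there is a subsequence along which $w_{l,r}\to w_l$ and $P_{y_{l,r}}$ converges vaguely to a subprobability $L_l$, for each $l$. Then
$$P_0=\sum_{l<d}w_lL_l. \tag{8}$$
If $w_l>0$, comparison of total masses shows that $L_l$ is a probability, and hence a weak limit. It has a $\lambda$-density because $w_lL_l\le P_0$. By closedness it is some $P_y$, and so (8) contradicts identification.

(ii) Under $P_y$, the statistic $s(X)$ has law $\tilde P_y(du)=e^{yu+b(y)}\nu(du)$, where $\nu$ is the image under $s$ of $e^{t(x)}\lambda(dx)$. The measure $\nu$ is finite on bounded sets and has infinite support $S$. Put $J=(\inf S,\sup S)$. Applying the preceding argument to the sets $\{x:s(x)\le q\}$ gives (8) for the laws of $s(X)$. Passing to a further subsequence, assume that $y_{l,r}\to y_l\in[-\infty,\infty]$ for each $l$.

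If $y_l$ is finite, then $e^{y_{l,r}u}\to e^{y_lu}$ uniformly on bounded sets, so $L_l(du)=\beta_le^{y_lu}\nu(du)$ for some constant $\beta_l$. If $y_l=+\infty$, then $L_l(J)=0$. Indeed, for $u<u'<\sup S$,
$$\tilde P_y(-\infty,u]\le\frac{\tilde P_y(-\infty,u]}{\tilde P_y(u',\infty)}=O\big(e^{-y(u'-u)}\big)\qquad\text{as }y\to+\infty.$$
By symmetry, $L_l(J)=0$ also when $y_l=-\infty$. Therefore
$$\int e^{yu+b(y)}\,dQ_0(y)=\sum_{l:\,|y_l|<\infty}w_l\beta_le^{y_lu}$$
for $\nu$-almost every $u\in J$, and by continuity at every point of the infinite set $S\cap J$.

The left side has $d$ distinct exponents and the right side at most $d-1$, so their difference is a nontrivial finite sum of real exponentials. Such a sum has only finitely many real zeros: divide by one exponential, differentiate, and use Rolle's theorem and induction on the number of terms. This is a contradiction. □

**Proof of Proposition 2.** Poisson densities with distinct means are linearly independent, by the Vandermonde determinant. Suppose that a finite combination $\sum_yc_yf(\cdot|y)$ vanishes. For $y\notin\{1,2\}$ the coefficient of $p_y$ is $c_y\theta(y)$, so $c_y=0$. What remains is $c_1p_1+c_2p_2=0$, whence $c_1=c_2=0$. The model is thus $\mathcal F$-identified, with $\mathcal F$ the partition into singletons.

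If every atom of $Q$ satisfies $1-\theta(y)>e^{-\eta}$, then $f_Q>e^{-\eta}f_0$, and so $D(P_0\|P_Q)<\eta$. Since $\theta(y)\to0$ as $y\to\infty$ and $H$ has unbounded support, both $\mathcal P_1$ and $\mathcal P_2$ are information dense at $Q_0$.

The argument for (7) therefore applies to $\mathcal P_1$, and gives $m_1/f_0^n\ge e^{-n\eta}$ eventually, for each $\eta>0$. By (3),
$$m_{1,N}=\frac{Na^{(n)}}{(Na)^{(n)}}\,m_1\ge C^{-1}n^{-\alpha}m_1$$
for a constant $C$. On the other hand, $m_{2,N}/f_0^n$ has mean at most one, so it is eventually at most $n^2$ by Markov's inequality and the Borel–Cantelli lemma. Hence $\Delta(2,1)\le Cn^{\alpha+2}e^{n\eta}$ eventually. Letting $\eta$ decrease to zero along a sequence completes the proof. □
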